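# A ONE-LOOP PROOF OF THE GRIGORIADIS–KHACHIYAN BOUND FOR BLOCK-ANGULAR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoriadis and Khachiyan showed that a min-max program with $K$ convex compact blocks and $M$ nonnegative convex coupling constraints can be solved to relative accuracy $\varepsilon$ in $O(qK\ln M(\varepsilon^{-2}+\ln qK))$ coordination steps. Their block solvers have accuracy $O(\varepsilon)$ and optimize over blocks restricted by a threshold, which they may exceed by a factor $q$. A step costs $K$ solver calls in their deterministic scheme, and two on average in their randomized one. We derive both bounds from a single deterministic loop and two short lemmas. The loop makes $O(qK\varepsilon^{-2}\ln M)$ calls in all, provided that the points returned by the solvers belong to their blocks. If the answers to infeasible block problems cannot be examined at all, $O(qK\ln M(\varepsilon^{-2}+\ln q))$ calls suffice.

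## 1. Introduction.

Price-directed decomposition solves a block-angular program by putting prices on the shared resources and optimizing the blocks separately. Its cost is measured by the number of block optimizations. In this paper we give a short proof of the bound on this number found by Grigoriadis and Khachiyan [4].

**1.1. The problem.** Let $B^1,\dots,B^K$ be nonempty convex compact sets, the *blocks*. Let $f^k:B^k\to\mathbb R^M$, $M\ge2$, have nonnegative continuous convex components $f^k_m$. For $x=(x^1,\dots,x^K)$ in $B=B^1\times\cdots\times B^K$, put

$$f(x)=\sum_{k=1}^K f^k(x^k),\qquad \lambda(x)=\max_m f_m(x),\qquad \lambda^*=\min_{x\in B}\lambda(x).$$

As in [4], we assume $\lambda^*>0$. Given $\varepsilon\in(0,1]$, the task is

$$(\mathcal P_\varepsilon):\qquad \text{find } x\in B \text{ with } \lambda(x)\le(1+\varepsilon)\lambda^*.$$

We fix a minimizer $x_*$, write $e$ for the all-ones vector, and set $|w|=e^Tw$ for $w\ge0$.

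The blocks are accessed through *$(\delta,q)$-good block solvers*, defined in Section 2. Such a solver minimizes a priced sum of the $f^k_m$ to relative accuracy $\delta$ under the restriction $f^k\le\mu e$, which it may violate by a factor $q$. The main theorem of [4], Theorem 3 there, solves $(\mathcal P_\varepsilon)$ deterministically in

$$O\big(qK\ln M\,(\varepsilon^{-2}+\ln qK)\big) \tag{1.1}$$

coordination steps, each making $K$ parallel calls to $(\mathrm{const}\cdot\varepsilon,q)$-good solvers. It also gives a randomized scheme whose expected total number of calls is (1.1).

**1.2. Cyclic methods.** The proof in [4] combines Lagrangian duality, a second-order estimate for an exponential potential, a stopping-time lemma for random descents in a tree, a ternary search, and a greedy initialization.

Later work removed much of this. Radzik [7] replaced random block selection by a cyclic order for concurrent flows. Villavicencio and Grigoriadis [8] did so for block-angular programs, obtaining $O(K\ln M(\varepsilon^{-2}+\ln\min\{K,M\}))$ block optimizations for linear coupling constraints. Garg and Könemann [3] analyzed a pass over all commodities by observing that prices only rise during the pass. Müller, Radke and Vygen [6] carried this argument to convex resource sharing, and theirs is the simplest earlier treatment that we know. With unrestricted solvers it uses $O((K+M)\ln M(\varepsilon^{-2}+\ln\ln M))$ calls.

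Blankenburg [2] removed the $\ln\ln M$ term. As we recall that paper, it has a preliminary constant-factor stage that undoes a pass and doubles an estimate of $\lambda^*$ whenever the prices grow too fast. Recently Kolmogorov [5] analyzed cyclic multiplicative updates for linear feasibility problems of known width, allowing covering as well as packing constraints.

We borrow the cyclic order from [7, 8], the rising-price estimate from [3, 6], and the undo-and-double device from [2]. Averaging the solver's answers and comparing one weight with the total weight are standard; see Young [9] and the survey [1].

**1.3. Results.** The earlier optimization schemes have two levels: a descent routine, and an outer procedure that finds the scale of $\lambda^*$. Restricted solvers give a good reason for this. If $\mu<\lambda^*$, the restricted blocks may exclude every optimal solution, and the comparison with $x_*$ on which the analysis rests is lost.

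Our point is that one level suffices. Each pass over the blocks yields a number $r$, the rate at which the total price grew, and

$$\min\{r,\mu\}\le\lambda^*.$$

If $r\le\mu$, the pass satisfies the estimate that the analysis needs, *whether or not $\mu\ge\lambda^*$*. If $r>\mu$, then $\mu$ is too small and we double it. The scheme therefore runs once, at its final accuracy, from a crude starting threshold. It needs no constant-factor stage, no search over repeated runs, and no subdivision of a block's step. The proof uses neither duality nor probability. Its only analytic tools are convexity and $\ln z\le z-1$.

The scheme is deterministic and makes

$$O(qK\varepsilon^{-2}\ln M) \tag{1.2}$$

calls in total, one per coordination step (Theorem 1). Since (1.2) is within (1.1), this one scheme meets both the deterministic and the randomized bound of [4]. It is a different scheme from the two in [4], and we make no claim about their iterates.

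When its restricted block is empty, a solver may return an arbitrary point. Theorem 1 takes this to mean a point of $B^k$, the domain of $f^k$. Theorem 2 shows that (1.1) does not depend on this reading: if such answers cannot be examined at all, $O(qK\ln M(\varepsilon^{-2}+\ln q))$ calls suffice.

Section 2 defines the solvers, Section 3 analyzes one pass, and Section 4 states the scheme and proves Theorem 1. Section 5 proves Theorem 2. No result from the literature is used in the proofs.

## 2. Approximate block solvers.

For $\mu\in(0,\infty]$ let $B^k_\mu=\{x^k\in B^k\mid f^k(x^k)\le\mu e\}$. Fix $\delta>0$ and $q\ge1$. A *$(\delta,q)$-good solver* for block $k$ receives a threshold $\mu$ and a price vector $p\ge0$ with $|p|=1$. Following [4, Section 3], it behaves as follows.

(a) If $B^k_\mu\ne\emptyset$, it returns $y^k\in B^k_{q\mu}$ such that
$$p^Tf^k(y^k)\le(1+\delta)\min\{p^Tf^k(x^k)\mid x^k\in B^k_\mu\}.$$

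(b) If $B^k_{q\mu}=\emptyset$, it reports emptiness.

(c) Otherwise it may either report emptiness or return an arbitrary point of $B^k$.

A call *fails* if it does not return a point of $B^k_{q\mu}$. This can be checked by evaluating $f^k$.

By nonnegativity, $f^k(x_*^k)\le f(x_*)\le\lambda^*e$. Hence (a) gives

$$\mu\ge\lambda^*\quad\Longrightarrow\quad\text{the call does not fail, and }\ p^Tf^k(y^k)\le(1+\delta)\,p^Tf^k(x_*^k). \tag{2.1}$$

This is the only property of the solvers used in Sections 3 and 4.

## 3. Sweeps and price vectors.

Let $w\in\mathbb R^M$ be a positive vector of *weights*, let $0<\mu<\infty$, and put $\eta=\delta/(q\mu)$. A *sweep* from $(w,\mu)$ starts with $w^0=w$. For $k=1,\dots,K$ in turn, it calls the $k$-th solver with threshold $\mu$ and prices $w^{k-1}/|w^{k-1}|$, obtains $y^k$, and sets

$$w^k_m=w^{k-1}_m\big(1+\eta f^k_m(y^k)\big),\qquad m=1,\dots,M. \tag{3.1}$$

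Its results are the point $y=(y^1,\dots,y^K)\in B$, the new weights $w'=w^K$, and the *rate* $r\ge0$ defined by

$$|w'|-|w|=(1+\delta)\,\eta\, r\,|w'|. \tag{3.2}$$

If a call fails, the sweep is abandoned and we set $r=\infty$.

**Lemma 1.** If $r\le\mu$, then $r\le\lambda^*$. If $r>\mu$, then $\mu<\lambda^*$.

*Proof.* Both claims are trivial if $\mu<\lambda^*$. So let $\mu\ge\lambda^*$; it suffices to show that $r\le\lambda^*$. By (2.1) no call fails. Using (3.1), then (2.1), and then $w^{k-1}\le w'$, we get

$$
\begin{aligned}
|w'|-|w|&=\eta\sum_{k}(w^{k-1})^Tf^k(y^k)\le(1+\delta)\eta\sum_k (w^{k-1})^Tf^k(x_*^k)\\
&\le(1+\delta)\eta\,(w')^Tf(x_*)\le(1+\delta)\eta\lambda^*|w'|.
\end{aligned}
$$

Now compare with (3.2). ∎

## 4. The approximation scheme and its complexity.

The algorithm takes an accuracy $\delta\in(0,1/7]$ and a starting threshold $\nu>0$. It uses $(\delta,q)$-good solvers.

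**Algorithm $\mathcal C(\delta,\nu)$:**

*Step 0.* (Initialization.) Set $w=e$, $\mu=\nu$, and $T=\lceil 2q\delta^{-2}\ln M\rceil$.

*Step 1.* (Sweep.) Perform a sweep from $(w,\mu)$. If $r\le\mu$, *accept* it: record $(\eta,y)$ and replace $w$ by $w'$. Otherwise *discard* it and double $\mu$. Repeat until $T$ sweeps have been accepted.

*Step 2.* (Output.) Let $(\eta_t,y_t)$, $t=1,\dots,T$, be the recorded pairs. Return $x=H^{-1}\sum_t\eta_ty_t$, where $H=\sum_t\eta_t$. ∎

**Lemma 2.** Let $\nu\ge\lambda^*/M$ and $\bar\mu=\max\{\nu,2\lambda^*\}$. Algorithm $\mathcal C(\delta,\nu)$ discards at most $\lceil\log_2M\rceil$ sweeps and returns $x\in B$ with

$$\lambda(x)\le(1+5\delta)\lambda^*+\delta\bar\mu.$$

*Proof.* By Lemma 1, $\mu$ is doubled only when $\mu<\lambda^*$. This happens at most $\lceil\log_2M\rceil$ times, and $\mu\le\bar\mu$ throughout. In particular,

$$H\ge\frac{T\delta}{q\bar\mu}\ge\frac{2\ln M}{\delta\bar\mu}. \tag{4.1}$$

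Consider an accepted sweep. No call failed, so each $u=\eta f^k_m(y^k)$ lies in $[0,\delta]$. Hence $\ln(1+u)\ge u/(1+u)\ge u/(1+\delta)$, and (3.1) gives

$$\ln\frac{w'_m}{w_m}\ge\frac{\eta f_m(y)}{1+\delta}. \tag{4.2}$$

Moreover $\eta r\le\eta\mu\le\delta$, and $r\le\lambda^*$ by Lemma 1. So (3.2) gives

$$\ln\frac{|w'|}{|w|}\le\frac{|w'|}{|w|}-1=\frac{(1+\delta)\eta r}{1-(1+\delta)\eta r}\le\frac{(1+\delta)\,\eta\lambda^*}{1-\delta-\delta^2}\le(1+3\delta)\,\eta\lambda^*. \tag{4.3}$$

The last step amounts to $4\delta+3\delta^2\le1$.

The weights start at $e$ and change only in accepted sweeps. Sum (4.2) and (4.3) over these sweeps, and let $w$ be the final weight vector. By convexity, $x\in B$ and, for every $m$,

$$\frac{Hf_m(x)}{1+\delta}\le\sum_t\frac{\eta_tf_m(y_t)}{1+\delta}\le\ln w_m\le\ln|w|\le\ln M+(1+3\delta)H\lambda^*.$$

Dividing by $H$ and using (4.1), we obtain

$$f_m(x)\le(1+\delta)\Big((1+3\delta)\lambda^*+\frac{\delta\bar\mu}{2}\Big)\le(1+5\delta)\lambda^*+\delta\bar\mu.\qquad∎$$

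**Theorem 1.** For $\varepsilon\in(0,1]$, problem $(\mathcal P_\varepsilon)$ can be solved deterministically with at most

$$K\big(1+\lceil\log_2M\rceil+\lceil98\,q\,\varepsilon^{-2}\ln M\rceil\big)=O(qK\varepsilon^{-2}\ln M)$$

calls to $(\varepsilon/7,q)$-good block solvers, as defined by (a)–(c).

*Proof.* Let $\delta=\varepsilon/7$. Call each solver once with $p=e/M$ and $\mu=\infty$, as is also done in [4, Section 8]. This gives a point $y_0\in B$; put $\nu=|f(y_0)|/M$. By (2.1),

$$\frac{\lambda^*}{M}\le\frac{\lambda(y_0)}{M}\le\nu\le(1+\delta)\frac{|f(x_*)|}{M}\le2\lambda^*. \tag{4.4}$$

Run $\mathcal C(\delta,\nu)$. Lemma 2 applies with $\bar\mu=2\lambda^*$ and yields $\lambda(x)\le(1+7\delta)\lambda^*=(1+\varepsilon)\lambda^*$. There are at most $T+\lceil\log_2M\rceil$ sweeps, each making at most $K$ calls. ∎

## 5. Solvers whose answers cannot be checked.

Theorem 1 completes the proof of (1.1) for the solvers of Section 2. We now weaken (c) to the following.

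(c′) If $B^k_\mu=\emptyset$ and $B^k_{q\mu}\ne\emptyset$, the solver may report emptiness or return any object whatever. We have no means of testing that object.

Call a threshold $\mu$ *safe* if $B^k_\mu\neq\emptyset$ for all $k$. Every $\mu\ge\lambda^*$ is safe, and increasing a safe threshold keeps it safe. A run of $\mathcal C$ started at a safe threshold therefore meets only case (a), and Lemma 2 still applies to it.

**Theorem 2.** With (c′) in place of (c), problem $(\mathcal P_\varepsilon)$, $\varepsilon\in(0,1]$, can be solved deterministically with $O(qK\ln M(\varepsilon^{-2}+\ln q))$ calls to $(\varepsilon/8,q)$-good block solvers.

*Proof.* Compute $\nu$ as in (4.4). Starting from $\mu=\nu$, call all $K$ solvers at $p=e/M$, and double $\mu$ until none of them reports emptiness. A report implies $\mu<\lambda^*$, so there are at most $\lceil\log_2M\rceil$ doublings and the final $\mu$ is at most $2\lambda^*$. By (b), $\nu_0=q\mu$ is safe. Also $\lambda^*/M\le\nu_0\le2q\lambda^*$.

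Let $\nu_{j+1}=\lambda(x)$, where $x$ is the output of $\mathcal C(1/7,\nu_j)$. The given solvers are in particular $(1/7,q)$-good, and each $\nu_{j+1}\ge\lambda^*$ is safe. By Lemma 2,

$$\nu_{j+1}\le\tfrac{12}{7}\lambda^*+\tfrac17\max\{\nu_j,2\lambda^*\},$$

so $\nu_j\le(2+2q\cdot7^{-j})\lambda^*$ by induction. For $J=\lceil\log_72q\rceil$ we get $\nu_J\le3\lambda^*$. By Lemma 2 again, $\mathcal C(\varepsilon/8,\nu_J)$ returns $x$ with $\lambda(x)\le(1+\varepsilon)\lambda^*$.

Each of the first $J$ runs makes $O(qK\ln M)$ calls, and the last makes $O(qK\varepsilon^{-2}\ln M)$. ∎

## 6. Remarks.

*Cost of coordination.* As in [4], the bounds count solver calls and assume exact arithmetic. Each call is followed by one evaluation of $f^k$ and $O(M)$ arithmetic operations. The recorded points need not be stored: after each accepted sweep, replace $x$ by $(1-\eta/H)x+(\eta/H)y$, where $H$ is the sum of the accepted values of $\eta$ so far, including the current one.

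*Box-block solvers.* Suppose each $f^k_m$ is a sum of at most $S$ nonnegative terms, and the solver keeps each term, rather than the sum, at most $q\mu$. Its answers in case (a) then lie in $B^k_{qS\mu}$, so it is $(\delta,qS)$-good. Theorems 1 and 2 hold with $qS$ in place of $q$, which gives Corollary 1 of [4] as well.
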